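# Almost-Linear-Time Majorizer Steps for Fully Sampled, Edge-Preserving CT Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

A tight non-diagonal majorizer helps a majorize-minimize algorithm only if its surrogate can be minimized cheaply. For fully sampled X-ray CT, a circulant-type majorizer is tight at every resolution, but its surrogate couples a dense matrix to the regularizer and the constraints. We show that on $N$ pixels this surrogate can be minimized to inverse-polynomial accuracy in $N^{1+o(1)}$ arithmetic operations. The algorithm is randomized and assumes polynomially bounded data. It allows box constraints and arbitrary convex penalties on differences of neighboring pixels, including anisotropic total variation. Consequently, penalized weighted least-squares reconstruction takes $N^{1+o(1)}$ operations in total for a sufficiently sampled 2D scan with a Fourier-based projector and statistical weights of bounded dynamic range. Accelerated proximal gradient, combined with the fastest network flow algorithms, gives $N^{5/4+o(1)}$. The method descends along graph cuts, using a multiscale majorizer in which the weight of each block is inversely proportional to its perimeter.

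## I. Introduction

A symmetric matrix $\mathbf M$ is a majorizer of $\mathbf H$ when $\mathbf M\succeq\mathbf H$. A majorize-minimize (MM) algorithm puts $\mathbf M$ in place of the data-fit Hessian, minimizes the resulting surrogate, and repeats. Tightening $\mathbf M$ reduces the number of iterations but usually makes each one harder.

McGaffin and Fessler [1] designed majorizers $\mathbf K^{\mathsf H}\mathbf D\mathbf K$ for CT, with $\mathbf D$ diagonal and $\mathbf K$ either a Fourier transform or a downsampled projector stacked on the identity. They treated each surrogate with five conjugate gradient iterations and observed faster convergence. This leaves open whether a tight majorizer removes the cost of ill-conditioning or only moves it into the surrogate. We show that for fully sampled data the cost can be removed, up to a factor $N^{o(1)}$.

Fix $d\ge2$, let $n=2^J$, and let $V=\{0,\dots,n-1\}^d$ be a grid of $N=n^d$ pixels. We consider

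$$
\min_{x\in\mathcal X}\ \tfrac12\|\mathbf Ax-y\|_{\mathbf W}^2+R(x),
\qquad R(x)=\sum_{e}\psi_e(\nabla_ex), \tag{1}
$$

where $\mathcal X$ is a nonempty box and $\nabla_ex=x_u-x_v$ for $e=(u,v)$. There are $O(N)$ edges $e$. Each joins two pixels within a fixed distance $\rho$, or joins a pixel to a ground vertex $o$ with $x_o=0$.

The potentials $\psi_e$ are convex and Lipschitz, and may differ from edge to edge. This covers anisotropic total variation, Huber penalties and the convex penalties of [2], extended linearly outside the range that $\mathcal X$ allows. It does not cover isotropic total variation.

Let $\mathbf H=\mathbf A^{\mathsf T}\mathbf W\mathbf A$. Write $\hat x(\xi)=\sum_vx_ve^{-i\xi\cdot v}$, and let $w(\xi)=1/(|\xi|+1/n)$ on $[-\pi,\pi)^d$, extended periodically. The usual circulant model of $\mathbf H$ [1], [3] has this frequency response. We use the zero-padded version

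$$
x^{\mathsf T}\mathbf Gx=p^{-d}\sum_{\xi\in(2\pi/p)\mathbb Z_p^d}w(\xi)\,|\hat x(\xi)|^2,\qquad p=C_0n, \tag{2}
$$

where $C_0$ is a sufficiently large power of two depending only on $d$. A product with $\mathbf G$ takes $O(N\log N)$ operations.

Diagonal majorizers, such as separable quadratic surrogates [4], cannot be tight for $\mathbf G$. If $\mathbf G\preceq\mathbf D\preceq\omega\mathbf G$, then $\omega\operatorname{tr}\mathbf G\ge\mathbf 1^{\mathsf T}\mathbf D\mathbf 1\ge\mathbf 1^{\mathsf T}\mathbf G\mathbf 1=\Omega(nN)$. Since $\operatorname{tr}\mathbf G=O(N)$, this forces $\omega=\Omega(n)$.

We count real arithmetic operations, random draws and evaluations of $\psi_e$ at unit cost. A quantity is *polynomially bounded* if its magnitude is $N^{O(1)}$. Throughout, we assume this of the box, the Lipschitz constants, the linear term of the cost, and the inverse accuracy $1/\epsilon$. Constants may depend on $d$, $\rho$ and these exponents. "With high probability" means with probability $1-N^{-c}$ for any fixed $c$. We write

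$$
\zeta=\exp\!\big(O(\sqrt{\log N\log\log N})\big)=N^{o(1)} .
$$

**Theorem 1.** *For $R$ and $\mathcal X$ as in (1) and polynomially bounded data, a randomized algorithm minimizes*

$$
\tfrac12x^{\mathsf T}\mathbf Gx+b^{\mathsf T}x+R(x)
$$

*over $\mathcal X$ to additive error $\epsilon$, with high probability. It uses $N\zeta$ operations and stores $N\log^{O(1)}N$ numbers.*

**Theorem 2.** *Suppose that (1) has polynomially bounded data and is scaled so that*

$$
\omega^{-1}\mathbf G\preceq\mathbf H\preceq\mathbf G \tag{3}
$$

*for a known, polynomially bounded $\omega$. Start from a feasible image whose cost is within $\Gamma$ of optimal, where $\epsilon\le\Gamma\le N^{O(1)}$. Then $\lceil\omega\log(2\Gamma/\epsilon)\rceil$ iterations solve (1) to error $\epsilon$, with high probability. Each uses one product with $\mathbf H$ and $N\zeta$ other operations.*

Section III verifies (3) for three fully sampled CT models, with $\omega$ proportional to the dynamic range of $\mathbf W$ and independent of $n$. One of them has a fast projector, which gives the following bound.

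**Corollary 3.** *Let $d=2$, let $\mathbf A$ be the sufficiently oversampled Fourier-based projector of Section III, and let $\mathbf W$ be positive diagonal with bounded dynamic range. For polynomially bounded data, (1) can be solved to error $\epsilon$, with high probability, in $N^{1+o(1)}$ operations.*

The exponent is optimal because the output has $N$ entries. There is no assumption on the noise, on sparsity of the image, or on smoothness of the potentials.

Shift-variant regularization is known to degrade circulant preconditioners [5]. Remedies and alternatives include variable splitting [6] and, recently, semismooth Newton, multigrid and multiresolution methods [7]–[9]. To our knowledge, none has a worst-case bound of this order.

The best bound that we can assemble from earlier results uses accelerated proximal gradient [10]. Under (3) with constant $\omega$, it takes $O(\sqrt n\log N)$ iterations. Each requires a denoising step, which reduces to network flow [11] and can be done in almost-linear time [12]. With a fast projector the total is $N^{1+1/(2d)+o(1)}$. The recent near-linear-time flow algorithm [13] does not change this exponent.

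We borrow several ideas from flow algorithms. Small steps in an $\ell_1$ norm and the rebuilding argument come from Chen et al. [12]. Descent along cuts stored in a tree comes from van den Brand et al. [14], and insertion in batches follows [15]. Static congestion approximators are also used in [13]. We claim nothing new for denoising. The contribution is to carry the dense CT term through such a method at cost $N^{o(1)}$ per step.

## II. Methods

We majorize $\mathbf G$ by a multiscale matrix, majorize $R$ by a piecewise linear function, and minimize the resulting surrogate by descending along cuts. This requires three results:

- The multiscale matrix is equivalent to $\mathbf G$ up to a factor $O(\log^2N)$. Appendix A proves this.
- A data structure finds useful cuts, and adds a constant to the gradient on a cube at a cost governed by the cube's boundary. Appendix B constructs it.
- The descent halves a bound on the optimality gap in $N\zeta$ operations. Appendix C gives the analysis.

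We assume throughout that $N$ is sufficiently large.

### A. Inexact MM steps

Let a cost $F$ have minimizer $x^*$. Put $\operatorname{gap}(x)=F(x)-F(x^*)$ and $\Delta^*=x^*-x$. Suppose that a surrogate $P$ satisfies, for some $\theta\in(0,1]$,

$$
P(\Delta)\ge F(x+\Delta)\ \text{ for all }\Delta,\qquad
P(\theta\Delta^*)\le F(x)-\theta\operatorname{gap}(x)+\theta\epsilon/4. \tag{4}
$$

Minimizing $P$ to error $\theta\epsilon/4$ leaves a gap of at most $(1-\theta)\operatorname{gap}(x)+\theta\epsilon/2$. If the initial gap is at most $\Gamma\ge\epsilon$, the gap therefore never exceeds $\Gamma$, and it is at most $\epsilon$ after $\lceil\theta^{-1}\log(2\Gamma/\epsilon)\rceil$ iterations.

Under (3), replacing $\mathbf H$ by $\mathbf G$ gives (4) with $\theta=1/\omega$, because $\theta^2\mathbf G\preceq\theta\mathbf H$ and both $R$ and $\mathcal X$ are convex. Thus Theorem 1 implies Theorem 2.

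### B. A multiscale majorizer

Let $Q$ range over the dyadic cubes of $V$, with sides $\ell_Q=1,2,\dots,n$, and write $x(Q)=\sum_{v\in Q}x_v$. Define

$$
x^{\mathsf T}\mathbf Mx=\sum_Qc_Q\,x(Q)^2,\qquad c_Q=\ell_Q^{\,1-d}. \tag{5}
$$

This has the form proposed in [1], with $\mathbf K$ a stack of downsampling operators that includes the identity. In particular, $\mathbf M\succeq\mathbf I$.

**Lemma 4.** *There is a constant $C$ such that $\mathbf G\preceq C\mathbf M$ and $\mathbf M\preceq C(J+1)^2\mathbf G$.*

This is a discrete form of Oswald's estimate for the Haar basis [16].

Two features of (5) drive the algorithm. First, the entries of $\mathbf M$ are at most 2, although its largest eigenvalue is of order $n$. A step of small $\ell_1$ norm therefore meets little curvature. Second, the boundary of $Q$ has size $O(1/c_Q)$. We will update the term for $Q$ with probability $c_Q$, at a cost proportional to that boundary.

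### C. Majorizing the regularizer

We first remove the box from Theorem 1. Add the potentials $\Lambda'\operatorname{dist}(x_v,\mathcal X_v)$, where $\Lambda'$ is a polynomial bound on the $\ell_\infty$ norm of the subgradients of the cost on $\mathcal X$. By convexity, clipping any image to $\mathcal X$ gives a cost no larger than its penalized cost. It therefore suffices to solve the unconstrained problem.

After dividing by $C$, the cost $F$ has a quadratic part whose Hessian $\mathbf G'$ satisfies $\theta\mathbf M\preceq\mathbf G'\preceq\mathbf M$, where $\theta\le1/2$ and $1/\theta=O(\log^2N)$. Let $\Lambda$ bound the Lipschitz constants of its potentials. We start from $x=0$. By strong convexity, the initial gap is polynomially bounded, and so is $\|\Delta^*\|_2$ at every iterate.

At an iterate $x$, put $f_e(t)=\psi_e(\nabla_ex+t)-\psi_e(\nabla_ex)$. Let $\tilde f_e$ interpolate $f_e$ linearly between the knots $0,\pm\tau,\pm2\tau,\pm4\tau,\dots$, continued until they exceed the bound on $|\nabla_e\Delta^*|$. Beyond the last knots, give it slopes $\pm\Lambda$. Then $\tilde f_e$ is convex, $\tilde f_e\ge f_e$, and for $t=\nabla_e\Delta^*$,

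$$
\tilde f_e(\theta t)\le\theta f_e(t)+2\Lambda\tau. \tag{6}
$$

If $|\theta t|\le\tau$, this follows from the Lipschitz bound. Otherwise some knot $a$ lies between $\theta t$ and $t$, and convexity gives $\tilde f_e(\theta t)\le(\theta t/a)f_e(a)\le\theta f_e(t)$.

Take $\tau$ polynomially small. By (6) and $\theta^2\mathbf M\preceq\theta\mathbf G'$, replacing $\mathbf G'$ by $\mathbf M$ and $f_e$ by $\tilde f_e$ gives (4).

Each $\tilde f_e$ is an affine function plus a nonnegative combination of $O(\log N)$ functions $|t-a|$. Increase each coefficient by a polynomially small amount, chosen to preserve (4). Theorem 1 is thereby reduced to $O(\log^3N)$ minimizations of functions of the form

$$
P(x)=\tfrac12x^{\mathsf T}\mathbf Mx+b^{\mathsf T}x+\sum_e|t_e(x)|,\qquad t_e(x)=\lambda_e\nabla_ex-\gamma_e. \tag{7}
$$

Here $\lambda_e>0$, and $b$, $\gamma_e$, $\lambda_e$ and $1/\lambda_e$ are polynomially bounded. From now on $e$ indexes the *terms* of (7), and $m=O(N\log N)$ is $N$ plus the number of terms.

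### D. Descent along cuts

A *batch* $E$ is a set of edges with capacities $u_e>0$. Each edge joins two pixels within distance $\rho$, or joins a pixel to $o$. Write $\|\Delta\|_E=\sum_{e\in E}u_e|\nabla_e\Delta|$, and let

$$
\nu=\big\lceil\sqrt{\log N/\log\log N}\,\big\rceil .
$$

We keep a stack of at most $\nu+1$ batches $E_0,E_1,\dots$, where $E_0$ connects $V^+=V\cup\{o\}$. Edges in different batches count as distinct. The batch sizes, the number of pushes, the capacities and their reciprocals are polynomially bounded.

**Lemma 5.** *There is $q=\log^{O(1)}N$ for which the following holds for any given $\kappa>0$. A data structure stores vectors $x,g\in\mathbb R^V$, the stack, and a family of cuts $S$ that changes with the stack. Each cut has a vector $\chi_S\in\mathbb R^V$ and a capacity $\operatorname{cap}(S)>0$.*

*(a) With high probability, at all times: if $|g^{\mathsf T}\chi_S|\le\kappa\operatorname{cap}(S)$ for every $S$, then*

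$$
|g^{\mathsf T}\Delta|\le\kappa q^{\nu+1}\sum_i\|\Delta\|_{E_i}\quad\text{for every }\Delta .
$$

*(b) Given $S$, one can sample an edge $a$ of the stack and a sign $\sigma$ such that, for every edge $e$ of the stack,*

$$
\mathbb E[\sigma\,1\{a=e\}]=u_e\nabla_e\chi_S/\operatorname{cap}(S).
$$

*(c) Pushing or popping $E$ costs $(1+|E|)\log^{O(1)}N$. Each of the following costs $\log^{O(1)}N$: sampling as in (b); reading an entry of $x$; adding a multiple of $\chi_S$ to $x$; changing an entry of $g$; and finding a cut that violates the hypothesis of (a), with its value $g^{\mathsf T}\chi_S$, or reporting that none exists.*

*(d) Adding a constant to $g$ on a dyadic cube $Q$ costs $\ell_Q^{\,d-1}(\log N)^{O(\nu)}$.*

We smooth $|t|$ by the Fair potential $\phi(t)=|t|-\log(1+|t|)$, for which $\phi'(t)=t/(1+|t|)$ and $\phi''(t)=(1+|t|)^{-2}$.

The algorithm keeps a possibly outdated copy $\bar t_e$ of each $t_e(x)$, and a random estimate $s_Q$ of each $x(Q)$. Initially $x=0$, $\bar t_e=t_e(0)$ and $s_Q=0$. The stored gradient $g$ and the present capacities are defined by

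$$
g^{\mathsf T}\Delta=b^{\mathsf T}\Delta+\sum_Qc_Qs_Q\Delta(Q)+\sum_e\lambda_e\phi'(\bar t_e)\nabla_e\Delta,
\qquad u_e=\frac{\lambda_e}{1+|\bar t_e|}. \tag{8}
$$

Each pixel $v$ also has a *unit edge* $(v,o)$ of capacity 1. With $C'$ a large constant, set

$$
L=\lceil C'\log N\rceil,\qquad k=\lfloor m^{1/\nu}/L\rfloor,\qquad
\kappa=\frac1{4(\nu+1)q^{\nu+1}},\qquad \eta=\frac{\kappa}{500L^2}.
$$

**Step.**

1. Find $S$ with $|g^{\mathsf T}\chi_S|>\kappa\operatorname{cap}(S)$. If there is none, return failure.
2. Put $\alpha=-\eta\operatorname{sign}(g^{\mathsf T}\chi_S)$, and add $\Delta=\alpha\chi_S/\operatorname{cap}(S)$ to $x$.
3. Sample $(a,\sigma)$ as in Lemma 5(b).
4. If $a$ is a copy of a term $e$, *refresh* that term by setting $\bar t_e=t_e(x)$.
5. If $a$ is the unit edge of $v$, then for each $Q\ni v$, with probability $c_Q$, add $\alpha\sigma/c_Q$ to $s_Q$.
6. Update $g$ according to (8) and return success.

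A successful Step is called a *move*.

**Descend$(i)$**, for $0\le i\le\nu$. Repeat the following.

1. Push a batch $E_i$ with the present capacities. For $i=0$ it contains all terms and all unit edges. For $i\ge1$ it contains the terms refreshed since $E_{i-1}$ was pushed.
2. Call Descend$(i+1)$, where Descend$(\nu+1)$ means Step. Then pop $E_i$.
3. Return failure once $L$ consecutive calls have failed. If $i\ge1$, return success once $k$ calls have succeeded.

**Lemma 6.** *If $P(0)-\min P\le24m$, then with probability at least $1/2$, Descend$(0)$ stops within $N\zeta$ operations at a point with $P(x)-\min P\le12m$.*

### E. Ensuring accuracy

Suppose that $x_0$ has gap at most $24m\beta$ in (7). Up to an additive constant, $z\mapsto P(x_0+\sqrt\beta z)/\beta$ again has the form (7), with the same $\mathbf M$. Its gap at zero is at most $24m$.

Run Descend$(0)$ on this function $O(\log N)$ times, stop each run at its operation budget, and keep the best result. With high probability, the gap in (7) falls to $12m\beta$. We then halve $\beta$.

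The initial gap and the iterates are polynomially bounded because $\mathbf M\succeq\mathbf I$. Hence $O(\log N)$ halvings reach any inverse-polynomial accuracy. With Section II-C and the storage bound in Appendix C, this proves Theorem 1.

## III. X-ray CT system models

We give three models that satisfy (3). In the first two, $x$ represents the function that equals $x_v$ on the unit cell of pixel $v$, with the grid centered at the origin.

**Continuous data, any $d\ge2$.** The operator $\mathbf A$ is the X-ray transform over all lines, with the invariant measure on lines.

**Finite detectors, $d=2$.** Describe a line by its offset $r$ and angle $\vartheta$, and use the distance $\max(|r-r'|,\,n|\vartheta-\vartheta'|)$. Cover the lines with $|r|\le n$ by disjoint bins of diameter at most $\delta$ and area at least $c\delta^2/n$. Here $c>0$ is fixed, and $\delta$ is a sufficiently small constant depending on $c$. Each measurement is the mean line integral over one bin. This includes continuously rotating parallel-beam and fan-beam scans with $O(n)$ views and $O(n)$ channels.

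**Fourier-based projector, $d=2$.** Let $p'=O(n)$ be odd and at least a sufficiently large multiple of $n$. Sample $\hat x$ at the points $(\xi,t\xi)$ and $(t\xi,\xi)$, where $\xi=2\pi j/p'$, $t=2l/p'$ and $|j|,|l|<p'/2$. Each view is the unitary inverse DFT, in $j$, of the samples on one line. This is a pseudo-polar projector. The chirp-$z$ transform applies it and its transpose in $O(N\log N)$ operations [17].

**Proposition 7.** *In each of these models, if the statistical weights lie in $[w_{\min},w_{\max}]$ with $w_{\min}>0$, then a scalar multiple of $\mathbf H$ satisfies (3) with $\omega=O(w_{\max}/w_{\min})$.*

Appendix D gives the proof, which uses classical estimates of the kind found in [18]. The third model and Theorem 2 yield Corollary 3. For the second model with bounded dynamic range, reconstruction takes $O(\log(2\Gamma/\epsilon))$ projections and backprojections, plus $N^{1+o(1)}$ other operations.

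## IV. Conclusions and future work

For fully sampled CT with pairwise convex penalties, a majorizer can be tight at every resolution and still have a surrogate that is solvable in almost-linear time. The guarantee is asymptotic. The factor $\zeta$ is large at clinical image sizes, and we have not implemented the algorithm.

The number of MM iterations still grows with the dynamic range of the weights. Sparse-view and limited-angle scans do not satisfy (3) with $\omega$ independent of $n$, and we have not established (3) for helical scans. These geometries and isotropic total variation are left for future work.

## Appendix A. Equivalence of the majorizers

Extend images by zero to $\mathbb Z^d$, and define

$$
\|x\|_{(s)}^2=(2\pi)^{-d}\int_{[-\pi,\pi)^d}|\hat x|^2w^{-2s}\,d\xi .
$$

We write $a\asymp b$ when $a/b$ is bounded above and below by positive constants independent of $n$ and $x$.

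**Sampling.** There is $\delta_0>0$, depending only on $d$, with the following property. Tile $[-\pi,\pi)^d$ by cubic cells $I$ of side $\delta/n$, where $\delta\le\delta_0$. If a measure $\mu$ satisfies $\mu(I)\asymp\int_Iw$ for all cells, then every image satisfies

$$
\int|\hat x|^2\,d\mu\asymp\|x\|_{(-1/2)}^2. \tag{9}
$$

To prove this, take a Schwartz function $\varphi$ whose Fourier transform is 1 on $[-1,1]^d$. Then $\hat x=\hat x*n^d\varphi(n\,\cdot)$. For $\xi,\xi'$ in one cell it follows that

$$
|\hat x(\xi')-\hat x(\xi)|\le C\delta\,(|\hat x|*r_n)(\xi),\qquad r_n(z)=n^d(1+n|z|)^{-d-1}.
$$

Since $w(\xi+z)\le(1+n|z|)w(\xi)$, Minkowski's inequality shows that convolution with $r_n$ is bounded on $L^2(w)$, uniformly in $n$. For small $\delta_0$, the cellwise supremum and infimum of $|\hat x|$ are therefore both within $\frac12\|\hat x\|_{L^2(w)}$ of $|\hat x|$ in $L^2(w)$. This proves (9).

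Taking one grid point per cell in (2) gives $x^{\mathsf T}\mathbf Gx\asymp\|x\|_{(-1/2)}^2$.

**Upper bound on $\mathbf G$.** Let $\Pi_j$ average over dyadic cubes of side $2^j$, so that $\mathbf M=\sum_{j=0}^J2^j\Pi_j$. Put $x_j=(\Pi_j-\Pi_{j+1})x$ for $j<J$, and $x_J=\Pi_Jx$. Then

$$
x^{\mathsf T}\mathbf Mx=\sum_j(2^{j+1}-1)\|x_j\|_2^2 .
$$

For $j<J$, the vector $x_j$ has mean zero on each dyadic cube of side $2^{j+1}$. The discrete Poincaré inequality on these cubes gives $|\langle x_j,z\rangle|\le C2^j\|x_j\|_2\|z\|_{(1)}$ for all $z\in\ell_2(\mathbb Z^d)$. Hence $\|x_j\|_{(-1)}\le C2^j\|x_j\|_2$. The same holds for $j=J$ because $w\le n$.

For $j\le l$, we obtain

$$
|\langle x_j,x_l\rangle_{(-1/2)}|\le\|x_j\|_{(-1)}\|x_l\|_2
\le C2^{-(l-j)/2}\,\big(2^{j/2}\|x_j\|_2\big)\big(2^{l/2}\|x_l\|_2\big).
$$

Summing over $j$ and $l$ proves $\mathbf G\preceq C\mathbf M$.

**Upper bound on $\mathbf M$.** Let $z=\Pi_jx$. It is constant on cubes of side $2^j$, so a shift by $t\ge1$ along a coordinate axis changes it by at most $4\min(1,t2^{-j})\|z\|_2^2$ in squared norm. For $|\vartheta|\le\pi$,

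$$
\sum_{t\ge1}t^{-2}|e^{it\vartheta}-1|^2=\pi|\vartheta|-\vartheta^2/2\ge|\vartheta| .
$$

Parseval's identity now gives $\|z\|_{(1/2)}^2\le C(j+1)2^{-j}\|z\|_2^2$. Since $\|z\|_2^2=\langle z,x\rangle\le\|z\|_{(1/2)}\|x\|_{(-1/2)}$, it follows that

$$
2^j\|\Pi_jx\|_2^2\le C(j+1)\|x\|_{(-1/2)}^2 .
$$

Summing over $j$ completes the proof of Lemma 4. ∎

## Appendix B. The tree of cuts

For a capacitated graph $X$, let $\operatorname{cap}(S)$ be the total capacity of the edges leaving $S$. We use the following congestion approximator theorem [21], earlier forms of which are in [19], [20].

> Let $X$ be a connected undirected graph with $s$ edges and capacities in $[1,U]$. In time $s\operatorname{polylog}(sU)$, one can compute a laminar family of vertex sets, with each vertex in $\operatorname{polylog}(sU)$ sets. With probability at least $1/2$, every zero-sum demand $g$ satisfying $|g(S)|\le\operatorname{cap}(S)$ on the family can be routed in $X$ with congestion $\operatorname{polylog}(sU)$.

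### Static trees

Add the singletons and the full vertex set to the family. View it as a rooted tree $\mathcal T$, in which the edge from $S$ to its parent has capacity $\operatorname{cap}(S)$. For a function $z$ on the vertices of $X$, define the seminorm

$$
[z]_{\mathcal T}=\min\Big\{\sum_S|a_S|\operatorname{cap}(S):\ z=\text{const}+\sum_Sa_S1_S\Big\}.
$$

Equivalently, $[z]_{\mathcal T}$ is the least value of $\|z'\|_{\mathcal T}$ over extensions $z'$ of $z$ to all nodes of the tree. By linear programming duality, the routing property implies $[z]_{\mathcal T}\le q_0\|z\|_X$, where $q_0=\log^{O(1)}N$ in our setting. Call such a tree *good*.

We need failure probability $N^{-c}$ even when $X$ is small. Build $O(\log N)$ independent trees. Select one that satisfies $[1_S]_{\mathcal T}\le q_0\operatorname{cap}(S)$ for every set $S$ of every candidate, or an arbitrary one if none does.

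Any good candidate passes this test. If a good candidate exists, expanding $z$ in its sets shows that the selected tree satisfies

$$
[z]_{\mathcal T}\le q\|z\|_X,\qquad q=q_0^2. \tag{10}
$$

Each $[1_S]_{\mathcal T}$ is a minimum cut in a tree and is computed by dynamic programming. Once the table for $S=\emptyset$ is known, only ancestors of elements of $S$ need to be revisited. The tests therefore take $s\log^{O(1)}N$ operations.

Finally, split every set into its connected components in $X$. This preserves laminarity and the depth bound $h=\log^{O(1)}N$. It also preserves (10), because capacities add over components. Thus *every set of the static tree is connected in $X$*.

### The stack

Let $\mathcal T_0$ be the static tree of the graph $X_0=(V^+,E_0)$. To push a nonempty batch $E_i$ with $i\ge1$, form the *core* graph $X_i$. Its vertices are the endpoints of $E_i$ and all their ancestors in $\mathcal T_{i-1}$. Its edges are $E_i$ and the tree edges among these vertices.

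Delete those tree edges from $\mathcal T_{i-1}$. Attach the static tree of $X_i$, whose leaves are the core vertices. The result is a rooted tree $\mathcal T_i$ of depth at most $(i+1)h$, which contains every node of $\mathcal T_{i-1}$. An empty batch leaves the tree unchanged.

Old parent pointers and capacities are retained, and a pop restores them. The core has size $|E_i|\log^{O(1)}N$. The total capacity of a static tree is at most $2h$ times that of its graph. Since $(2h)^{\nu+1}=N^{o(1)}$, all capacities and their reciprocals remain polynomially bounded.

The cuts in Lemma 5 are the nonroot nodes $S$ of the current tree, and $\operatorname{cap}(S)$ is the capacity of the edge above $S$. Let $V(S)$ be the set of elements of $V^+$ in its subtree. Let $\chi_S$ be $1_{V(S)}$ minus its value at $o$. Setting $g_o=-\sum_{v\in V}g_v$, we have $g^{\mathsf T}\chi_S=g(V(S))$.

### Proof of (a)

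Extend $\Delta$ successively to $\mathcal T_0,\mathcal T_1,\dots$ by (10). The extension $z$ satisfies $\|z\|_{\mathcal T_0}\le q\|\Delta\|_{E_0}$ and

$$
\|z\|_{\mathcal T_i}\le q\big(\|z\|_{\mathcal T_{i-1}}+\|\Delta\|_{E_i}\big).
$$

The claim follows from $g^{\mathsf T}\Delta=\sum_Sg(V(S))\,(z_S-z_{\operatorname{parent}(S)})$.

### Proof of (b)

Orient tree edges from child to parent. Each tree edge $f$ was created above a set $S_f$ of vertices in some core. To sample from $f$, choose a core edge $f'$ crossing $S_f$, with probability proportional to its capacity, and record the sign $\nabla_{f'}1_{S_f}$. If $f'$ belongs to a batch, stop. Otherwise $f'$ is an older tree edge, and we continue from it, multiplying the signs.

There are at most $\nu+1$ rounds. The lists of crossing edges are built during the push, and each core edge occurs in at most $2h$ lists.

Let $\pi_f(e)=\mathbb E[\sigma1\{a=e\}]$ when sampling starts from $f$. For any function $z$ on the nodes and any core edge $f'$, telescoping along the new static tree gives $\nabla_{f'}z=\sum_f(\nabla_{f'}1_{S_f})\nabla_fz$. Induction on $i$ then yields

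$$
u_e\nabla_ez=\sum_{f\in\mathcal T_i}u_f\,(\nabla_fz)\,\pi_f(e)
\qquad\text{for }e\in E_0\cup\dots\cup E_i .
$$

Take $z$ to be the indicator of the subtree of $S$. Only the edge above $S$ contributes, which proves (b).

### Proof of (c)

Order $V^+$ so that each dyadic cube is an interval, with $o$ last. Every node with $V(S)\ne\emptyset$ stores $|V(S)|$ and a representative element of $V(S)$. Nodes with $V(S)=\emptyset$ never violate the hypothesis of (a).

Keep the nonempty cuts in a balanced search tree ordered by representative. Each has the value $\bar g(S)=g(V(S))/|V(S)|$. Using lazy additions, maintain the maxima of

$$
\pm\bar g(S)-\kappa\operatorname{cap}(S)/|V(S)| .
$$

This supports finding a violated cut, editing one cut, and adding a constant to $\bar g$ on an interval, each in $O(\log N)$ operations. Every node also keeps its nonempty children in a search tree ordered by representative, with partial sums of their sizes. A change in one entry of $g$, and the resulting change in $g_o$, are applied along their ancestor paths.

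Store $x$ by offsets at the nodes. The entry $x_v$ is the sum of the offsets on the root path of $v$, minus the same sum for $o$. Adding a multiple of $\chi_S$ changes one offset.

A push or pop alters only the subtrees rooted at core nodes and new nodes. Their sizes and gradient sums are updated by subtracting detached children and adding attached ones. Their representatives are chosen again from the bottom up. Their offsets are reset so that the root-path sum at each core node is unchanged. This costs $O(\log N)$ per affected node.

### Proof of (d)

Let $B_{-1}$ consist of $o$ and the pixels of $Q$ within distance $\rho$ of a pixel outside $Q$. Let $B_i$ consist of $B_{i-1}$ and all its ancestors in $\mathcal T_i$. The depth bounds give

$$
|B_i|\le\ell_Q^{\,d-1}(\log N)^{O(\nu)},
$$

and these sets can be listed within the same bound.

We claim that the nodes of $\mathcal T_i$ outside $B_i$ can be colored *inside* or *outside*, with pixels colored by membership in $Q$, so that no edge of $\mathcal T_i$ joins different colors. By the definition of $B_{-1}$, no batch edge joins differently colored pixels.

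Proceed by induction on $i$. A new node outside $B_i$ is a connected set in $X_i$ that avoids $B_{i-1}$. The edges of $X_i$ are batch edges or edges of $\mathcal T_{i-1}$, so this set has a single color. Give the new node that color. Each new tree edge joins a set to a subset, so the claim is preserved.

Let $B$ be the set obtained for the current tree. It is closed under taking ancestors, so any node outside $B$ has a fully colored subtree. Hence for $S\notin B$, the set $V(S)$ is either contained in $Q$ or disjoint from $Q$, and its representative tells which.

Compute $|V(S)\cap Q|$ for $S\in B$ from the bottom up. The contribution of the children outside $B$ takes one interval query, followed by a correction for each child in $B$.

To add $\delta$ on $Q$, first read the gradient sums of the nodes in $B$. Next add $\delta$ to $\bar g$ on the interval $Q$, which is correct for every node outside $B$. Then overwrite the sum at each $S\in B$ by its old value plus $\delta|V(S)\cap Q|$, and update $g_o$. This takes $|B|\log^{O(1)}N$ operations and completes the proof of Lemma 5. ∎

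## Appendix C. Convergence of the descent

Let $x^*$ minimize (7), and let $P^*=P(x^*)$. Gaps now refer to $P$. For the analysis, stop after $T=\lceil40Lm/(\kappa\eta)\rceil$ moves if Descend$(0)$ has not yet returned.

Whenever Step is called, the stack contains all unit edges and a copy of every term at its present capacity. By Lemma 5(b), each move satisfies

$$
g^{\mathsf T}\Delta\le-\kappa\eta,\qquad
\|\Delta\|_u:=\|\Delta\|_1+\sum_eu_e|\nabla_e\Delta|\le\sum_i\|\Delta\|_{E_i}\le\eta. \tag{11}
$$

In particular, $\|x\|_1\le\eta T\le m^2$. Define

$$
Y=\operatorname{gap}(x)+\|x^*-x\|_u,\qquad Z=\sum_Qc_Q\,(s_Q-x(Q))^2 .
$$

Both $Y$ and the residuals $t_e(x)$ are polynomially bounded. We can therefore choose $C'$ so that, throughout the run,

$$
L\ge\max(48,J+1),\qquad Y\le2^L,\qquad \log(1+|t_e(x)|)\le L,\qquad m(T+1)e^{-L}\le\tfrac1{10}.
$$

### The stored residuals remain accurate

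Call a state *fresh* if $|t_e(x)-\bar t_e|\le L\eta(1+|\bar t_e|)$ for every term $e$.

Fix a term $e$ and a starting time. For a later move $j$, put $p_j=u_e|\nabla_e\Delta_j|/\eta$. By Lemma 5(b), the conditional probability that this move refreshes $e$ is at least $p_j$. Since $(1-p)e^p\le1$, the process

$$
1\{e\text{ has not been refreshed since the starting time}\}\cdot\exp\Big(\sum_jp_j\Big)
$$

is a nonnegative supermartingale. It reaches $e^L$ with probability at most $e^{-L}$.

Between refreshes, $|t_e(x)-\bar t_e|\le\eta(1+|\bar t_e|)\sum_jp_j$. A union bound over terms and starting times shows that all states are fresh with probability at least $9/10$.

### The cube estimates remain accurate

Let $\iota_Q$ be the increment of $s_Q$ in one move. Lemma 5(b), applied to the unit edges, gives the conditional moments

$$
\mathbb E\,\iota_Q=\Delta(Q),\qquad \sum_Qc_Q\,\mathbb E\,\iota_Q^2\le(J+1)\eta^2\le L\eta^2. \tag{12}
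$$

Thus $Z$ is a nonnegative submartingale that starts at zero and has expected increments at most $L\eta^2$. By Doob's inequality, it exceeds $m$ at some time with probability at most $TL\eta^2/m\le1/10$.

### The number of moves is small

Define

$$
\Phi=\tfrac12\sum_Qc_Qs_Q^2+b^{\mathsf T}x+\sum_e\phi(t_e(x))+Z .
$$

The first term uses $s_Q$ in place of $x(Q)$, so that its first-order change agrees exactly with (8).

During a move from a fresh state, each residual stays within $2L\eta(1+|\bar t_e|)$ of $\bar t_e$. On this interval $\phi''\le2(1+|\bar t_e|)^{-2}$. Hence $\lambda_e\phi'$ differs from $\lambda_e\phi'(\bar t_e)$ by at most $4L\eta u_e$. By (8), (11) and (12), the conditional expected change in $\Phi$ is at most

$$
g^{\mathsf T}\Delta+\tfrac12L\eta^2+4L\eta^2+L\eta^2\le-\kappa\eta/2. \tag{13}
$$

Initially $\Phi\le P(0)\le P^*+24m$. For a lower bound, strong convexity gives $\frac12\|x-x^*\|_{\mathbf M}^2\le\operatorname{gap}(x)$ and $\frac12\|x^*\|_{\mathbf M}^2\le24m$. Therefore

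$$
\begin{aligned}
\tfrac12\sum_Qc_Qs_Q^2
&\ge\tfrac12\|x\|_{\mathbf M}^2-\big(\|x-x^*\|_{\mathbf M}+\|x^*\|_{\mathbf M}\big)\sqrt Z\\
&\ge\tfrac12\|x\|_{\mathbf M}^2-\operatorname{gap}(x)-24m-Z .
\end{aligned}
$$

Since $\phi(t_e)\ge|t_e|-L$, we always have $\Phi\ge P^*-(L+24)m$. So $\Phi$ can fall by at most $2Lm$.

By (13) and optional stopping, the expected number of moves made up to the first non-fresh state is at most $4Lm/(\kappa\eta)\le T/10$. The probability of making $T$ moves with all states fresh is therefore at most $1/10$.

### Failure certifies a small gap

Assume now that all states are fresh, that $Z\le m$ throughout, and that Lemma 5(a) holds. Put $\Delta^*=x^*-x$. We first show that

$$
Y\le5m-g^{\mathsf T}\Delta^*. \tag{14}
$$

For one term, abbreviate $t=t_e(x)$, $t^*=t_e(x^*)$ and $\bar t=\bar t_e$. Freshness gives $|t-\bar t|\le1+|\bar t|$, so $|t|\le2(1+|\bar t|)$. Hence

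$$
\phi'(\bar t)t^*-|t^*|\le-\frac{|t^*|}{1+|\bar t|}\le-u_e|\nabla_e\Delta^*|+2 .
$$

Also $|t|-\phi'(\bar t)t\le2$. Indeed, if $t\bar t\ge0$ the left side equals $|t|/(1+|\bar t|)$, and otherwise freshness forces $|t|\le1$. Adding the two bounds gives

$$
\lambda_e\phi'(\bar t)\nabla_e\Delta^*\le|t^*|-|t|-u_e|\nabla_e\Delta^*|+4. \tag{15}
$$

For the quadratic part,

$$
\begin{aligned}
\sum_Qc_Qs_Q\Delta^*(Q)
&\le x^{\mathsf T}\mathbf M\Delta^*+Z+\tfrac14\|\Delta^*\|_{\mathbf M}^2\\
&=\tfrac12\|x^*\|_{\mathbf M}^2-\tfrac12\|x\|_{\mathbf M}^2+Z-\tfrac14\|\Delta^*\|_{\mathbf M}^2 .
\end{aligned}
$$

Moreover, $\frac14\|\Delta^*\|_{\mathbf M}^2\ge\frac14\|\Delta^*\|_2^2\ge\|\Delta^*\|_1-N$. Adding $b^{\mathsf T}\Delta^*$ and summing (15) over the terms proves (14).

Let $Y_i$ be the value of $Y$ when the present batch $E_i$ was pushed. A call Descend$(i)$ with $i\ge1$ makes at most $kL$ recursive calls. So at most $(kL)^\nu\le m$ moves have occurred since $E_0$ was pushed. The batch $E_i$ keeps its original capacities, and every move since its push satisfies $\|\Delta\|_{E_i}\le\eta$. The triangle inequality gives

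$$
\|\Delta^*\|_{E_i}\le Y_i+m .
$$

If Step fails, then (14) and Lemma 5(a) yield

$$
Y\le5m+\kappa q^{\nu+1}\sum_{i=0}^\nu(Y_i+m)\le6m+\tfrac14\max_{i\le\nu}Y_i .
$$

We claim that whenever Descend$(i)$ returns failure,

$$
Y\le\max\Big(12m,\ \tfrac12\max_{j<i}Y_j\Big), \tag{16}
$$

where an empty maximum is zero. The preceding display proves this for $i=\nu+1$.

For $i\le\nu$, let $A$ denote the right side of (16). It is constant during the call. By downward induction, each failed recursive call takes $Y$ to at most $\max(A,Y/2)$. The call ends with $L$ consecutive failures, and $Y\le2^L$ before them. Hence it ends with $Y\le A$, as claimed.

Descend$(0)$ can only return failure. When it does, (16) gives $\operatorname{gap}(x)\le12m$.

### Operations and storage

Within one call to Descend$(1)$, level $i\ge1$ makes at most $(kL)^i$ pushes, each of at most $(kL)^{\nu+1-i}$ terms. One round of Descend$(0)$ therefore costs $m^{1+1/\nu}\log^{O(1)}N$, apart from the cube updates.

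A successful round makes at least $k^\nu\ge m/(2L)^\nu$ moves, so there are at most $L(T/k^\nu+1)$ rounds. Since $T=m(\log N)^{O(\nu)}$, their total cost is

$$
m^{1+1/\nu}(\log N)^{O(\nu)}=N\zeta .
$$

By Lemma 5(d), if a move samples the unit edge of $v$, its cube updates have expected cost

$$
\sum_{Q\ni v}c_Q\,\ell_Q^{\,d-1}(\log N)^{O(\nu)}=(J+1)(\log N)^{O(\nu)} .
$$

By Markov's inequality, all cube updates together cost $N\zeta$ with probability at least $9/10$.

Lemma 5(a) also fails with probability at most $1/10$. We have now excluded five events, each of probability at most $1/10$, which proves Lemma 6.

Finally, the stack holds at most $\nu+1$ batches of at most $m$ edges each. The trees and sampling lists therefore occupy $N\log^{O(1)}N$ numbers. ∎
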